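\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[square,numbers]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Reg}{\mathbf{Reg}^d_T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pn}[1]{\lVert#1\rVert_{\mathrm{path}}}
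\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{\bf Acceleration in Online Optimization: Optimal Dynamic Regret of Strongly Convex and Smooth Problems in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $\mu$-strongly convex and $L$-smooth losses on $\R^n$, one gradient per round is enough to make dynamic regret proportional to the squared path-length of the minimizers ($C^*_{2,T}$). The known proportionality factors grow at least linearly in the condition number $\kappa=L/\mu$, whereas a fixed loss can be minimized at a rate governed by $\sqrt\kappa$. We determine how much of this acceleration survives when the losses change. We first propose online centroid tracking (OCT), a deterministic method with one gradient query per round whose regret is $O(L\norm{\xb_1-\xb_1^*}^2+L\sqrt{n\kappa}\,C^*_{2,T})$. If the minimizer moves by at most $\delta$ per round, OCT eventually stays within distance $O(\sqrt{n\kappa}\,\delta)$ of it. The method needs no knowledge of the drift or the horizon, and the bounds have no logarithmic factors. We then prove matching lower bounds. For every $n\ge2$, the optimal coefficient of $LC^*_{2,T}$ in the regret, and of $\delta$ in the tracking error, is $\Theta(\min\{\kappa,\sqrt{n\kappa}\})$. The lower bounds hold even if the derivatives of all orders at the query point are predicted exactly. We finally extend the upper bounds to constrained problems.
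\end{abstract}

\section{Introduction}
In online convex optimization, a learner and an adversary interact for $T$ rounds \citep{zinkevich}. In round $t\in[T]\triangleq\{1,\ldots,T\}$ the learner commits to $\xb_t\in\R^n$, the adversary answers with a convex loss $f_t$, and the learner pays $f_t(\xb_t)$. We consider single-gradient feedback: the learner sees $\nabla f_t(\xb_t)$ and has no later access to $f_t$. With $\xb_t^*$ denoting the minimizer of $f_t$, performance is measured by the \emph{tracking error} $\norm{\xb_t-\xb_t^*}$ and by the \emph{dynamic regret}
\begin{equation}
\Reg\triangleq\sum_{t=1}^T\big(f_t(\xb_t)-f_t(\xb_t^*)\big).
\end{equation}
Neither can be small unless the environment has some regularity. We measure regularity by the path-length of order $p$,
\begin{equation}
C^*_{p,T}\triangleq\sum_{t=2}^T\norm{\xb_t^*-\xb_{t-1}^*}^p .
\end{equation}
This restricts only the minimizers. The curvature may change completely from one round to the next.

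For $\mu$-strongly convex and $L$-smooth losses, Zhang et al.\ \citep{zhang17} obtain regret $O(C^*_{2,T})$ with several gradients per round and show that linear dependence on $C^*_{2,T}$ is unavoidable. Chang and Shahrampour \citep{chang} show that one gradient suffices in the unconstrained case. These results leave open what it costs to be limited to one gradient, because that cost sits in the dependence on $\kappa\triangleq L/\mu$. A learner who sees all of $f_t$ can play the previous minimizer and pay $O(LC^*_{2,T})$. The bound of \citep{chang} is larger by a factor of order $\kappa^3$, and a tight analysis of online gradient descent (OGD) reduces this factor to $\kappa$.

For a fixed loss, Nesterov's method improves on gradient descent by replacing $\kappa$ with $\sqrt\kappa$ \citep{nesterov}. It is natural to ask whether any method achieves a similar gain online. Chang and Shahrampour raise two related points. They suggest that strong convexity is essential to their fast rates, and they ask whether predicted higher-order information can reduce regret further.

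We show that these questions are governed by the quantity
\begin{equation}
\Gamma\triangleq\min\{\kappa,\sqrt{n\kappa}\}.
\end{equation}
Our contributions are as follows.
\begin{itemize}
\item We propose online centroid tracking (OCT). With one gradient per round, it replaces the factor $\kappa$ of OGD by $\sqrt{n\kappa}$, in both the regret and the tracking error. In any fixed dimension this is the accelerated dependence $\sqrt\kappa$ (Section \ref{sec:oct}).
\item We prove that the factor $\Gamma$ is necessary for every $n\geq2$. Hence OGD can be improved by more than a constant factor precisely when $n\ll\kappa$. The lower bound allows exact predictions of all derivatives at the query point, and it implies that smoothness alone cannot give an $O(C^*_{2,T})$ bound (Section \ref{sec:lower}).
\item We extend the tracking bounds to strongly monotone operators (Section \ref{sec:oct}) and to arbitrary closed convex domains. The regret bound extends to such domains when the gradients vanish at the minimizers (Section \ref{sec:constrained}).
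\end{itemize}
The proofs are collected in the Appendix.

\section{Related Literature}
\begin{table}[h]
\caption{Strongly convex and smooth losses on $\R^n$. Terms due to the starting point are omitted, and $\delta$ bounds the movement of the minimizer in one round.}
\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{||c c c c||}
\hline
Reference & Queries per Round & Dynamic Regret & Tracking Error\\
\hline\hline
\citep{zhang17} & $O(\kappa)$ & $O(LC^*_{2,T})$ & \\
\citep{chang} & $1$ & $O(L\kappa^3C^*_{2,T})$ & \\
OGD (\citep{madden} and Proposition \ref{prop:ogd}) & $1$ & $O(L\kappa C^*_{2,T})$ & $O(\kappa\delta)$\\
\textbf{This work} (OCT) & $1$ & $O(L\sqrt{n\kappa}\,C^*_{2,T})$ & $O(\sqrt{n\kappa}\,\delta)$\\
\textbf{This work} (lower bound, $n\ge2$) & $1$, of any order & $\Omega(L\Gamma C^*_{2,T})$ & $\Omega(\Gamma\delta)$\\
\hline
\end{tabular}
\end{table}

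Table \ref{tab} lists the closest results. Path-length bounds go back to Zinkevich \citep{zinkevich}, and Mokhtari et al.\ \citep{mokhtari} obtain $O(C^*_{1,T})$ for OGD under strong convexity and smoothness. Zhao and Zhang \citep{zhao} refine the multiple-gradient analysis of \citep{zhang17}. Chang and Shahrampour \citep{chang} also propose an optimistic Newton method. With exact predictions its regret is $O(C^*_{4,T})$, provided that the initial error and the drift are of order at most $\mu/L_H$, where $L_H$ is the Lipschitz constant of the Hessians. Another line of work competes with arbitrary comparators of path-length $P_T$, where the optimal rate is $T^{1/3}P_T^{2/3}$ up to logarithms \citep{baby,wang}. That rate does not give a horizon-free bound in terms of $C^*_{2,T}$.

{\bf Acceleration under Drift:} Madden et al.\ \citep{madden} show that the tracking error of OGD is of order $\kappa\delta$ and prove a dimension-free lower bound of order $\sqrt\kappa\,\delta$. They attain the latter with a long-step method that keeps querying an outdated loss, which our protocol does not permit. Sahu et al.\ \citep{sahu} show that momentum can hurt in nonstationary stochastic problems, and Kamijima et al.\ \citep{kamijima} study accelerated methods when the losses themselves vary gradually. For a fixed target in high dimension, Guille-Escuret et al.\ \citep{guille} prove that gradient descent is optimal when gradients are constrained only relative to the minimizer. We know of no earlier method that improves on the factor $\kappa$ in our protocol.

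{\bf Origins of the Techniques:} Playing a centroid is the idea of the center-of-gravity method \citep{levin,newman,bertsimas}. Dimension-dependent regret against a fixed target is studied in \citep{gollapudi,sakaue}. Our potential is the usual relative entropy for continuous exponential weights \citep{hazan}, and Gaussian comparator distributions are used for dynamic regret in \citep{zhang25}. Treating a whole path as one comparator appears in \citep{jacobsen}, and estimating an unknown radius by the distance travelled appears in \citep{ivgi}. The lower bound combines a resisting oracle \citep{nemirovski} with interpolation through conjugate functions \citep{taylor}.

\section{Main Results}
We first isolate the one property of the gradients that we use and record what OGD obtains from it. We then describe OCT and state its guarantees. Throughout, $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide absolute constants only.

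\subsection{Preliminaries}
\begin{definition}
Let $0<\mu\le L$. A differentiable function $f:\R^n\to\R$ is $\mu$-strongly convex and $L$-smooth if, for all $\xb,\yb$,
$$\tfrac\mu2\norm{\xb-\yb}^2\le f(\xb)-f(\yb)-\ip{\nabla f(\yb)}{\xb-\yb}\le\tfrac L2\norm{\xb-\yb}^2 .$$
\end{definition}

\begin{definition}
A vector $\gb_t$ observed at $\xb_t$ is \emph{$(\mu,L)$-admissible} if $\xb_t^*$ belongs to
\begin{equation}\label{eq:K}
K_t\triangleq\Big\{\ub\in\R^n:\ \ip{\gb_t}{\xb_t-\ub}\ge\max\big\{\norm{\gb_t}^2/L,\ \mu\norm{\xb_t-\ub}^2\big\}\Big\}.
\end{equation}
\end{definition}
The set $K_t$ is known to the learner. It is the intersection of a half-space with a ball of diameter $\norm{\gb_t}/\mu$, and it equals $\{\xb_t\}$ if $\gb_t=0$. If $f_t$ is $\mu$-strongly convex and $L$-smooth, then $\gb_t=\nabla f_t(\xb_t)$ is admissible by co-coercivity and strong monotonicity of the gradient \citep[Section 2.1]{nesterov}. By convexity, $\Reg\le\sum_t\ip{\gb_t}{\xb_t-\xb_t^*}$.

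The following baseline comes from the standard contraction argument.

\begin{proposition}\label{prop:ogd}
With admissible feedback, the update $\xb_{t+1}=\xb_t-\gb_t/L$ satisfies
$$\sum_{t=1}^T\ip{\gb_t}{\xb_t-\xb_t^*}\le2L\norm{\xb_1-\xb_1^*}^2+6L\kappa C^*_{2,T}$$
and $\norm{\xb_{t+1}-\xb_{t+1}^*}\le(1-\frac1{2\kappa})\norm{\xb_t-\xb_t^*}+\norm{\xb_{t+1}^*-\xb_t^*}$.
\end{proposition}

\subsection{Dynamic Regret Bound for Online Centroid Tracking (OCT)}\label{sec:oct}
Write $\hat\gb_t=\gb_t/\norm{\gb_t}$, with $\hat\gb_t=0$ if $\gb_t=0$, and $z^+=\max\{z,0\}$. We call $\ip{\hat\gb_t}{\xb_t-\ub}$ the \emph{margin} of $\ub$ in round $t$. Multiplying the two inequalities in \eqref{eq:K} shows that a minimizer at distance $D$ from $\xb_t$ has margin at least $D/\sqrt\kappa$. OCT is built to make it impossible for a slowly moving point to keep such a margin for long.

The basic step is the \emph{stage} in Algorithm \ref{alg:stage}. It maintains a log-concave distribution over paths, initially a Gaussian random walk, and plays the mean. The first term of $\ell_t$ acts as a gradient step and controls the regret. The second term is a soft cut through the mean. It ensures that, within $m$ rounds, every consistent path close to the center has margin at most $s$ at least once. The threshold $s$ scales as $\sqrt n\rho/m$, where $\rho$ is the radius of the stage. Comparing it with $D/\sqrt\kappa$ at $\rho\approx D$ gives the time scale $m\approx\sqrt{n\kappa}$. Below, $\eta\in(0,1]$ is the absolute constant of Lemma \ref{lem:logconcave}.

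\begin{algorithm}[ht]
\caption{$\textsc{Stage}(I,\cb,m,\rho,\varepsilon)$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE {\bfseries Require:} an interval $I$ of at most $m$ rounds starting at $\tau$, a center path $\cb$, $\rho>0$, $\varepsilon\in(0,1]$
\STATE Let $v=\rho^2/m$, \ $s=\sqrt n\rho/(m\varepsilon^{3/2})$, \ and $\Ec(\yb)=\norm{\yb_\tau}^2+m\sum_{t\in I,\,t>\tau}\norm{\yb_t-\yb_{t-1}}^2$
\STATE Let $\pi_\tau$ be the Gaussian law on paths $\wb=(\wb_t)_{t\in I}$ with density proportional to $e^{-\Ec(\wb-\cb)/(2v)}$
\FOR{$t\in I$}
\STATE Play $\xb_t=\E_{\pi_t}[\wb_t]$ and observe $\gb_t$
\STATE Let $z_t(\wb)=\ip{\hat\gb_t}{\wb_t-\xb_t}$, \ $a_t=\E_{\pi_t}[z_t^+]$, \ and $\lambda_t=\eta/(s+a_t)$
\STATE Set $\pi_{t+1}\propto e^{-\ell_t}\pi_t$, where $\ell_t=\dfrac{\norm{\gb_t}}{4Lv}\,z_t+\lambda_t(z_t+z_t^+)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The correct radius is unknown and changes over time. OCT therefore runs in \emph{phases} of at most $N$ rounds, described in Algorithm \ref{alg:oct}. Each phase starts from an anchor point and returns the next anchor. The first anchor is $\xb_1$. Inside a phase, rounds are numbered $1,\ldots,N$, the anchor is taken as the origin, and paths $\ub=(\ub_1,\ldots,\ub_N)$ carry the Hilbert norm
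\begin{equation}
\pn{\ub}^2\triangleq\norm{\ub_1}^2+64N\sum_{t=2}^N\norm{\ub_t-\ub_{t-1}}^2 .
\end{equation}
A phase starts with an underestimate of the radius and increases it when the center path leaves the current ball. The proof shows that a more severe underestimate is detected by a shorter stage. The time spent on wrong radii is then a geometric sum, which is why no logarithmic factor appears.

\begin{algorithm}[ht]
\caption{One Phase of Online Centroid Tracking (OCT)}\label{alg:oct}
\begin{algorithmic}[1]
\STATE {\bfseries Require:} parameters $\mu$ and $L$, phase length $N$, anchor (taken as the origin)
\STATE Play $\xb_1=0$ and observe $\gb_1$. If $\gb_1=0$, end the phase and keep the anchor
\STATE Let $\cb=0\in(\R^n)^N$, \ $R=\norm{\gb_1}/L$, \ and $m=1$
\WHILE{fewer than $N$ rounds have been played}
\STATE Let $I$ be the next $m$ rounds, cut off at round $N$
\STATE Run $\textsc{Stage}(I,\cb,m,\rho,\varepsilon)$ with $\rho=3R/\sqrt\eta$ and $\varepsilon=\frac{\eta}{1152}(m/N)^{2/3}$
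\STATE $\cb\leftarrow\argmin\big\{\pn{\ub-\cb}^2+\frac1{8L}\sum_{t\in I}\ip{\gb_t}{\ub_t}:\ \ub_t\in K_t\text{ for all rounds played in this phase}\big\}$
\STATE If $\pn{\cb}>R$, set $R\leftarrow2\pn{\cb}$ and $m\leftarrow1$. Otherwise set $m\leftarrow2m$
\ENDWHILE
\STATE Return $\cb_N$ as the next anchor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that $\gb_t$ is $(\mu,L)$-admissible for every $t\in[T]$. Run OCT with $N=\lceil C_0\sqrt{n\kappa}\rceil$, where $C_0$ is a sufficiently large absolute constant. Then:
\begin{enumerate}
\item $\displaystyle\sum_{t=1}^T\ip{\gb_t}{\xb_t-\xb_t^*}\le132L\Big(\norm{\xb_1-\xb_1^*}^2+81N\,C^*_{2,T}\Big)$.
\item If $\norm{\xb_t^*-\xb_{t-1}^*}\le\delta$ for all $t$, then in every round
$$\norm{\xb_t-\xb_t^*}\le10\cdot2^{-t/N}\norm{\xb_1-\xb_1^*}+90N\delta .$$
\item For every $p\ge2$, $\displaystyle\Big(\sum_{t=1}^T\norm{\xb_t-\xb_t^*}^p\Big)^{1/p}\le10N^{1/p}\norm{\xb_1-\xb_1^*}+90N(C^*_{p,T})^{1/p}$.
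\end{enumerate}
\end{theorem}

All three bounds hold for the same run. They need no bound on the gradients or on the minimizers. Taking $\gb_t=\nabla f_t(\xb_t)$ gives the regret bound.

\begin{corollary}
If every $f_t:\R^n\to\R$ is $\mu$-strongly convex and $L$-smooth, then OCT uses one gradient per round and achieves
$$\Reg=O\big(L\norm{\xb_1-\xb_1^*}^2+L\sqrt{n\kappa}\,C^*_{2,T}\big).$$
\end{corollary}

The feedback need not be a gradient, so the theorem also applies to time-varying equilibrium problems.

\begin{corollary}
Let $F_t:\R^n\to\R^n$ be $\mu$-strongly monotone and $L$-Lipschitz, with zeros $\xb_t^*$ that move by at most $\delta$ per round. With one evaluation $F_t(\xb_t)$ per round, OCT achieves $\limsup_t\norm{\xb_t-\xb_t^*}=O(\sqrt n\,\kappa\delta)$.
\end{corollary}
\begin{proof}
We have $\ip{F_t(\xb)}{\xb-\xb_t^*}\ge\mu\norm{\xb-\xb_t^*}^2\ge\mu\norm{F_t(\xb)}^2/L^2$. Apply Theorem \ref{thm:upper} with parameters $(\mu,L^2/\mu)$.
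\end{proof}
For comparison, Proposition \ref{prop:ogd} gives $O(\kappa^2\delta)$ in this setting.

\section{Lower Bound with Predicted Higher-Order Information}\label{sec:lower}
We prove the lower bound in a protocol that favors the learner, which we call the \emph{look-ahead protocol}. In round $t$ the learner names a query point $\qb_t$ and the adversary chooses $f_t$. The learner receives the value and the derivatives of all orders of $f_t$ at $\qb_t$, and only then chooses $\xb_t$. The ordinary protocol is the special case $\xb_t=\qb_t$. The optimistic Newton method of \citep{chang} with exact predictions is also a special case, since it evaluates each loss at a single point.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\kappa\ge10^6$, $\delta>0$ and $T\ge2\Gamma$. In the look-ahead protocol:
\begin{enumerate}
\item There is a randomized adversary against which every learner, possibly randomized, has $\E[C^*_{2,T}]\le T\delta^2$ and $\E[\Reg]=\Omega(L\Gamma T\delta^2)$.
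\item For every deterministic learner there is a fixed loss sequence with $\norm{\xb_t^*-\xb_{t-1}^*}\le\delta$ for all $t$ and $\Reg=\Omega(L\Gamma T\delta^2)$. On this sequence, $\norm{\xb_t-\xb_t^*}=\Omega(\Gamma\delta)$ at least once in any $\lceil2\Gamma\rceil$ consecutive rounds.
\end{enumerate}
In both cases $\norm{\xb_t^*}\le\Gamma\delta$, and each $f_t$ is $\mu$-strongly convex, $L$-smooth and infinitely differentiable, with a Lipschitz Hessian.
\end{theorem}

The adversary lets one coordinate of the minimizer drift unseen for about $\Gamma$ rounds. It uses the other coordinates to supply gradients that carry no information about this drift. It then charges the learner for the whole accumulated distance in a single round.

\subsection{Comparison of the Upper and Lower Bounds}
\begin{corollary}\label{cor:minimax}
Let $n\ge2$, $\kappa\ge1$ and $T\ge2\Gamma$. Consider deterministic learners in the ordinary protocol, and $\mu$-strongly convex, $L$-smooth losses with $\norm{\xb_1^*}\le\Gamma\delta$.
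\begin{enumerate}
\item Over sequences with $C^*_{2,T}\le T\delta^2$, the minimax dynamic regret is $\Theta(L\Gamma T\delta^2)$.
\item Over sequences whose minimizers move by at most $\delta$ per round, the minimax value of $\max_t\norm{\xb_t-\xb_t^*}$ is $\Theta(\Gamma\delta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the upper bounds, start at the origin and use OCT if $n\le\kappa$ and OGD otherwise. For $\kappa\ge10^6$ the lower bounds follow from Theorem \ref{thm:lower}. For smaller $\kappa$, take $f_t(\xb)=\frac\mu2\norm{\xb-\xb_t^*}^2$, where $\xb_t^*$ is the point of $\{\pm\frac\delta2\eb_1\}$ farther from $\xb_t$ and $\eb_i$ denotes the $i$-th coordinate vector.
\end{proof}

Theorem \ref{thm:lower} also addresses the two points raised in \citep{chang}. First, $\Gamma\to\infty$ as $\mu\to0$. Thus, already in the plane and with unique minimizers, no coefficient of $C^*_{2,T}$ can depend on smoothness alone. Second, exact higher-order predictions improve the worst-case coefficient by at most a constant factor once $\kappa\ge10^6$. Any larger benefit needs a further assumption, such as the condition $\delta\le\mu/(2L_H)$ in \citep{chang}.

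\section{Discussion for Constrained Setups}\label{sec:constrained}
Suppose now that actions must lie in a closed convex set $\Xc$, and let $\xb_t^*=\argmin_{\xb\in\Xc}f_t(\xb)$. We run OCT on all of $\R^n$, starting in $\Xc$. When it proposes $\yb_t$, we play the projection $\xb_t=\Pi_\Xc(\yb_t)$ and add a multiple of $\yb_t-\xb_t$ to the feedback.

\begin{theorem}\label{thm:constrained}
Suppose that every $f_t:\R^n\to\R$ is $\mu$-strongly convex and $L$-smooth. A learner that plays in $\Xc$ and observes only $\nabla f_t(\xb_t)$ can achieve each of the following:
\begin{enumerate}
\item The bounds in parts 2 and 3 of Theorem \ref{thm:upper}, with $N=O(\sqrt{n\kappa})$.
\item $\Reg=O(L\norm{\xb_1-\xb_1^*}^2+L\sqrt{n\kappa}\,C^*_{2,T})$, provided that $\nabla f_t(\xb_t^*)=0$ for all $t$.
\end{enumerate}
\end{theorem}
The condition in part 2 is the one under which the constrained bounds of \citep{zhang17,chang} reduce to $O(C^*_{2,T})$.

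\section{Concluding Remarks}
For $n\ge2$, being limited to one gradient per round costs a factor $\Theta(\min\{\kappa,\sqrt{n\kappa}\})$ in both dynamic regret and tracking error. Gradient descent is optimal when the dimension exceeds the condition number. Below that threshold acceleration is possible, and OCT obtains it by combining the cuts supplied by different losses.

The results have three limitations. First, they concern the number of queries. OCT takes expectations under explicit log-concave laws and solves one convex program per stage. We treat these operations as exact, make no claim about running time, and have not optimized the constants. Second, the lower bound for randomized learners uses an adversary who sees the current query, so it does not cover randomized learners facing an oblivious adversary. Third, we do not claim that the upper bound is tight for $n=1$. It would also be interesting to determine the optimal dependence on the dimension when several queries per round are allowed.

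\section{Appendix}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:ogd}}]
Let $e_t=\norm{\xb_t-\xb_t^*}$ and $A_t=\ip{\gb_t}{\xb_t-\xb_t^*}$. Admissibility gives
$$\norm{\xb_{t+1}-\xb_t^*}^2\le e_t^2-A_t/L\le(1-1/\kappa)e_t^2,$$
which implies the second claim. By Young's inequality and $e_t^2/\kappa\le A_t/L$,
$$e_{t+1}^2\le\Big(1+\frac1{2\kappa}\Big)\Big(e_t^2-\frac{A_t}L\Big)+(1+2\kappa)\norm{\xb_{t+1}^*-\xb_t^*}^2\le e_t^2-\frac{A_t}{2L}+3\kappa\norm{\xb_{t+1}^*-\xb_t^*}^2 .$$
Summing over $t$, with $\xb_{T+1}^*=\xb_T^*$, gives the first claim.
\end{proof}

The proof of Theorem \ref{thm:upper} rests on three lemmas. The first collects classical facts, the second analyzes a stage, and the third analyzes a phase.

\begin{lemma}\label{lem:logconcave}
\begin{enumerate}
\item Let $\pi$ have density proportional to $e^{-V}$ with respect to a Gaussian law with covariance $\Sigma$, where $V$ is finite and convex. Then $\log\E_\pi e^{\ip{\ab}{\wb-\E_\pi\wb}}\le\frac12\ab^\top\Sigma\ab$ for all $\ab$.
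\item There is an absolute constant $\eta\in(0,1]$ with the following property. If $Z$ is a centered log-concave real random variable, $a=\E Z^+$, $\lambda\ge0$ and $\lambda a\le\eta$, then $\E e^{-2\lambda(Z+Z^+)}\le e^{-\lambda a}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Brascamp--Lieb inequality \citep{brascamp} states that the variance of $\ip{\ab}{\wb}$ is at most $\ab^\top\Sigma\ab$ under any law of the given form. Exponential tilts of $\pi$ have the same form. Hence the second derivative of $\theta\mapsto\log\E_\pi e^{\theta\ip{\ab}{\wb-\E_\pi\wb}}$ is at most $\ab^\top\Sigma\ab$, and part 1 follows by integrating twice.

Borell's lemma \citep[Theorem 2.4.6]{brazitikos} states that $(\E|Z|^p)^{1/p}\le Cp\,\E|Z|$ for log-concave $Z$ and $p\ge1$, with $C$ absolute. Since $\E|Z|=2a$, we get $\E|Z|^p\le p!\,(Ba)^p$ for all integers $p\geq 1$ and an absolute constant $B\ge1$. Let $\eta=1/(32B^2)$. Expanding the exponential and using $|Z+Z^+|\le2|Z|$,
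$$\E e^{-2\lambda(Z+Z^+)}\le1-2\lambda a+\sum_{p\ge2}(4B\lambda a)^p\le1-2\lambda a+32B^2(\lambda a)^2\le1-\lambda a .\qedhere$$
\end{proof}

\begin{lemma}\label{lem:stage}
Consider a run of Algorithm \ref{alg:stage} and any path $\ub$ with $\ub_t\in K_t$ for all $t\in I$. Let $\Phi=\Ec(\ub-\cb)+4\varepsilon\rho^2$. Then:
\begin{enumerate}
\item $\sum_{t\in I}\ip{\gb_t}{\xb_t-\ub_t}\le4L\Phi$.
\item $\norm{\xb_t-\ub_t}^2\le2\Phi$ for all $t\in I$.
\item If $|I|=m$ and $\Phi<\eta\rho^2$, then $\ip{\hat\gb_t}{\xb_t-\ub_t}<s$ for some $t\in I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix the realized vectors $\xb_t$ and $\gb_t$. We compare $\pi_t$ with a Gaussian law $Q$ concentrated around $\ub$.

\emph{The comparator.} Under $\pi_\tau$, the path $\wb-\cb$ starts from $\mathcal N(0,v\Ib)$ and has independent increments $\mathcal N(0,\sigma^2\Ib)$, where $\sigma^2=v/m$. Put $\theta=\varepsilon/n\le1$ and $b^2=\sigma^2/\theta$, so that $b=\varepsilon s$. Let $\xib_\tau\sim\mathcal N(0,\min\{v,b^2\}\Ib)$, and let $\xib_{t+1}$ be $(1-\theta)\xib_t$ plus an independent $\mathcal N(0,\sigma^2\Ib)$ vector. Since $(1-\theta)^2b^2+\sigma^2\le b^2$, every $\xib_t$ has covariance at most $b^2\Ib$. Let $Q$ be the law of $\ub+\xib$.

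The divergence $\KL(Q\|\pi_\tau)$ is the sum of $\Ec(\ub-\cb)/(2v)$, which comes from the means, and the divergence between the two centered laws. We bound the latter by the chain rule. The first coordinate contributes at most $\frac n2(\log\frac v{b^2})^+\le\frac{nv}{2b^2}=\frac{\varepsilon m}2$. Each transition contributes $\E\norm{\theta\xib_t}^2/(2\sigma^2)\le n\theta/2=\varepsilon/2$. Therefore
\begin{equation}\label{eq:init}
\KL(Q\|\pi_\tau)\le\frac{\Ec(\ub-\cb)}{2v}+\varepsilon m .
\end{equation}

\emph{One round.} Let $A_t=\ip{\gb_t}{\xb_t-\ub_t}\ge\norm{\gb_t}^2/L$ and $r_t=\ip{\hat\gb_t}{\xb_t-\ub_t}\ge0$. Every $\ell_t$ is convex, and $\wb_t$ has covariance at most $2v\Ib$ under $\pi_\tau$. Part 1 of Lemma \ref{lem:logconcave} gives
\begin{equation}\label{eq:subg}
\log\E_{\pi_t}e^{\ip{\ab}{\wb_t-\xb_t}}\le v\norm{\ab}^2\qquad\text{for all }\ab\in\R^n .
\end{equation}
Under $\pi_t$ the variable $z_t$ is centered. It is log-concave because it is an affine image of a log-concave law, and $\lambda_ta_t\le\eta$. By the Cauchy--Schwarz inequality, \eqref{eq:subg} with $\ab=-\gb_t/(2Lv)$, and part 2 of Lemma \ref{lem:logconcave},
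$$\log\E_{\pi_t}e^{-\ell_t}\le\frac{\norm{\gb_t}^2}{8L^2v}-\frac{\lambda_ta_t}2\le\frac{A_t}{8Lv}-\frac{\lambda_ta_t}2 .$$
Under $Q$ we have $z_t=-r_t+\ip{\hat\gb_t}{\xib_t}$, so $\E_Qz_t=-r_t$ and $\E_Qz_t^+\le b$. Since $\lambda_tb\le b/s=\varepsilon$,
$$\E_Q\ell_t\le-\frac{A_t}{4Lv}-\lambda_tr_t+\varepsilon .$$
Now $\KL(Q\|\pi_{t+1})-\KL(Q\|\pi_t)=\E_Q\ell_t+\log\E_{\pi_t}e^{-\ell_t}$. Summing and using \eqref{eq:init}, we obtain for $\tau\le t\le\tau+|I|$
\begin{equation}\label{eq:master}
\KL(Q\|\pi_t)+\sum_{j=\tau}^{t-1}\Big[\frac{A_j}{8Lv}+\lambda_j\Big(r_j+\frac{a_j}2\Big)\Big]\le\frac{\Ec(\ub-\cb)}{2v}+2\varepsilon m=\frac\Phi{2v}.
\end{equation}

\emph{Conclusions.} All terms on the left of \eqref{eq:master} are nonnegative, which gives part 1. The variational formula for relative entropy and \eqref{eq:subg} give
$$\ip{\ab}{\ub_t-\xb_t}\le\KL(Q\|\pi_t)+v\norm{\ab}^2 .$$
Taking $\ab=(\ub_t-\xb_t)/(2v)$ yields $\norm{\xb_t-\ub_t}^2\le4v\,\KL(Q\|\pi_t)\le2\Phi$, which is part 2. Finally, if $r_j\ge s$ in all $m$ rounds, then each $\lambda_j(r_j+a_j/2)$ is at least $\eta/2$. In that case \eqref{eq:master} gives $\Phi\ge\eta mv=\eta\rho^2$, which proves part 3.
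\end{proof}

\begin{lemma}\label{lem:phase}
Under the assumptions of Theorem \ref{thm:upper}, consider a complete phase with $\gb_1\ne0$. Let $\xb^*=(\xb_1^*,\ldots,\xb_N^*)$ in the coordinates of the phase, and let $D=\pn{\xb^*}$. Then:
\begin{enumerate}
\item $\sum_{t=1}^N\ip{\gb_t}{\xb_t-\xb_t^*}\le33LD^2$.
\item $\norm{\xb_t-\xb_t^*}\le5D$ for all $t\in[N]$.
\item The returned anchor is within distance $D/2$ of $\xb_N^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let stage $k$ use $I_k,\cb^k,m_k,R_k,\rho_k,\varepsilon_k,s_k$. Let $\Kc_k$ be the convex set of paths with $\ub_t\in K_t$ in all rounds up to the end of stage $k$. These sets decrease with $k$, and $\Kc_k$ contains both $\xb^*$ and $\cb^{k+1}$. Define
$$G_k(\ub)=\sum_{t\in I_k}\ip{\gb_t}{\xb_t-\ub_t},$$
which is affine in $\ub$ and nonnegative on $\Kc_k$.

A stage with $m_k=2^j$ is preceded by at least $1+(1+2+\cdots+2^{j-1})=m_k$ rounds, so $m_k\le N$. By the Cauchy--Schwarz inequality, every path $\yb$ then satisfies, for all $t,t'$ and in every stage,
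\begin{equation}\label{eq:norms}
\norm{\yb_t-\yb_{t'}}\le\tfrac18\pn{\yb},\qquad\Ec(\yb)\le2\norm{\yb_1}^2+3N\sum_{t=2}^N\norm{\yb_t-\yb_{t-1}}^2\le2\pn{\yb}^2 .
\end{equation}

\emph{Step 1: the stages telescope.} The path $\cb^{k+1}$ minimizes $H_k(\ub)=\pn{\ub-\cb^k}^2-G_k(\ub)/(8L)$ over $\Kc_k$. Part 1 of Lemma \ref{lem:stage}, applied to $\cb^{k+1}$, and \eqref{eq:norms} give $H_k(\cb^{k+1})\ge-2\varepsilon_k\rho_k^2$. First-order optimality gives $H_k(\ub)\ge H_k(\cb^{k+1})+\pn{\ub-\cb^{k+1}}^2$ for $\ub\in\Kc_k$. Hence
$$\pn{\ub-\cb^{k+1}}^2+\frac{G_k(\ub)}{8L}\le\pn{\ub-\cb^k}^2+2\varepsilon_k\rho_k^2,\qquad 2\varepsilon_k\rho_k^2=\frac{R_k^2}{64}\Big(\frac{m_k}N\Big)^{2/3}.$$
Among stages with a common radius, the $m_k$ are distinct powers of two, so their factors $(m_k/N)^{2/3}$ sum to less than $3$. Each new radius is at least twice the previous one, so the squares of the distinct radii up to stage $k$ sum to at most $\frac43R_k^2$. Summing over stages gives
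\begin{equation}\label{eq:fejer}
\pn{\ub-\cb^{k+1}}^2+\frac1{8L}\sum_{j\le k}G_j(\ub)\le\pn{\ub}^2+\frac{R_k^2}{16}\qquad\text{for all }\ub\in\Kc_k .
\end{equation}

\emph{Step 2: the radius is at most $6D$.} Admissibility gives $R_1=\norm{\gb_1}/L\le\norm{\xb_1^*}\le D$. By \eqref{eq:fejer} with $\ub=\xb^*$, we have $\pn{\cb^{k+1}}\le2D+R_k/4$. If the radius increases after stage $k$, then $R_k<\pn{\cb^{k+1}}$, so $\pn{\cb^{k+1}}\le8D/3$ and $R_{k+1}\le6D$. Thus $R_k\le6D$ for all $k$, and \eqref{eq:fejer} yields
\begin{equation}\label{eq:twoD}
\pn{\xb^*-\cb^k}\le2D\quad\text{for every center, including the final one},\qquad\sum_kG_k(\xb^*)\le32LD^2 .
\end{equation}
In the first round the distance to the minimizer is at most $D$, and $\ip{\gb_1}{\xb_1-\xb_1^*}\le LD^2$. This proves part 1. In later rounds, part 2 of Lemma \ref{lem:stage} gives $\norm{\xb_t-\xb_t^*}^2\le2(8D^2+R_k^2/32)\le25D^2$. This proves part 2.

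\emph{Step 3: if part 3 fails, stages are short.} Let $\cb$ be the final center, and suppose that $\norm{\cb_N-\xb_N^*}>D/2$. By \eqref{eq:norms} and \eqref{eq:twoD},
\begin{equation}\label{eq:apart}
\norm{\cb_t-\xb_t^*}>D/4\qquad\text{for all }t\in[N].
\end{equation}
The midpoint $\pb=(\cb+\xb^*)/2$ belongs to every $\Kc_k$ and satisfies $\pn{\pb}\le2D$. Since $\cb_t,\xb_t^*\in K_t$,
\begin{equation}\label{eq:mid}
\ip{\gb_t}{\xb_t-\pb_t}\ge\frac\mu2\big(\norm{\xb_t-\cb_t}^2+\norm{\xb_t-\xb_t^*}^2\big)\ge\frac\mu4\norm{\cb_t-\xb_t^*}^2\ge\frac{\mu D^2}{64}.
\end{equation}
In particular, no $\gb_t$ vanishes.

Take a stage $k$ with $|I_k|=m_k$ and $\pn{\cb^{k+1}}\le R_k$. Let $\alpha=R_k/(6D)\in(0,1]$ and
$$\ub=(1-\alpha)\cb^{k+1}+\alpha\pb\in\Kc_k .$$
Then $\pn{\ub}\le\frac43R_k$. Inequality \eqref{eq:fejer} for stage $k-1$, or $\cb^1=0$ when $k=1$, gives $\pn{\ub-\cb^k}\le2R_k$. The quantity $\Phi$ of Lemma \ref{lem:stage} for this path therefore satisfies
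$$\Phi\le8R_k^2+R_k^2/32<9R_k^2=\eta\rho_k^2 .$$
So $\ub$ has margin less than $s_k$ in some round of $I_k$.

On the other hand, for every $t\in I_k$ the number $\ip{\gb_t}{\xb_t-\ub_t}$ has two lower bounds. It is at least $\norm{\gb_t}^2/L$ because $\ub_t\in K_t$. It is at least $\alpha\mu D^2/64$ by \eqref{eq:mid} and $\cb_t^{k+1}\in K_t$. Their geometric mean gives
$$\ip{\hat\gb_t}{\xb_t-\ub_t}\ge\frac D8\sqrt{\frac\alpha\kappa}\ge\frac1{20}\sqrt{\frac{R_kD}\kappa}.$$
By the choice of $\rho_k$ and $\varepsilon_k$, the threshold $s_k$ is an absolute constant times $\sqrt nR_kN/m_k^2$. Comparing the two bounds on the margin, we find an absolute constant $C_1$ such that
\begin{equation}\label{eq:short}
m_k\le C_1\big(N\sqrt{n\kappa}\big)^{1/2}(R_k/D)^{1/4}.
\end{equation}

\emph{Step 4: counting the rounds.} The stages with a common radius $R$ have $m=1,2,\ldots,2^j$, and all but the last of them satisfy the conditions of Step 3. By \eqref{eq:short}, together they take at most $1+4C_1(N\sqrt{n\kappa})^{1/2}(R/D)^{1/4}$ rounds.

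Both $\cb_1$ and $\xb_1^*$ lie in $K_1$, whose diameter is at most $\kappa R_1$. So \eqref{eq:apart} gives $R_1\ge D/(4\kappa)$. The radii at least double and never exceed $6D$. Hence there are at most $1+\log_2(24\kappa)$ of them, and the sum of $(R/D)^{1/4}$ over them is at most an absolute constant. Including the first round,
$$N\le2+\log_2(24\kappa)+C_2\big(N\sqrt{n\kappa}\big)^{1/2},$$
where $C_2$ is absolute and does not depend on $C_0$. This is false for $N=\lceil C_0\sqrt{n\kappa}\rceil$ once $C_0$ is large enough. The contradiction proves part 3.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
If the last phase is incomplete, continue the game with $\xb_t^*=\xb_T^*$ and $\gb_t=\mu(\xb_t-\xb_T^*)$. This feedback is admissible, leaves the path-lengths unchanged, and adds only nonnegative terms to the sums being bounded. Put $\xb_0^*=\xb_1^*$.

For phase $j$, let $S_j$ be the sum of $\norm{\xb_t^*-\xb_{t-1}^*}^2$ over its rounds, and let $D_j$ be the quantity $D$ of Lemma \ref{lem:phase}. If a phase ends at once because its first feedback is zero, its anchor equals the current minimizer, and the conclusions of the lemma hold with $D_j=0$. Set $D_0=2\norm{\xb_1-\xb_1^*}$.

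By part 3 of Lemma \ref{lem:phase}, the anchor of phase $j$ is within $D_{j-1}/2$ of the minimizer of the preceding round. Therefore
\begin{equation}\label{eq:rec}
D_j\le\tfrac12D_{j-1}+\sqrt{S_j}+8\sqrt{NS_j}\le\tfrac12D_{j-1}+9\sqrt{NS_j}.
\end{equation}
Squaring gives $D_j^2\le\frac12D_{j-1}^2+162NS_j$, so $\sum_{j\ge1}D_j^2\le D_0^2+324NC^*_{2,T}$. Part 1 of Lemma \ref{lem:phase} now proves the first claim.

If all steps are at most $\delta$, then $S_j\le N\delta^2$, and \eqref{eq:rec} gives $D_j\le2^{-j}D_0+18N\delta$. Round $t$ lies in a phase with $j\ge t/N$, so part 2 of the lemma proves the second claim.

For $p\ge2$, H\"older's inequality gives $\sum_j(NS_j)^{p/2}\le N^{p-1}C^*_{p,T}$. By \eqref{eq:rec} and Minkowski's inequality,
$$\Big(\sum_{j\ge1}D_j^p\Big)^{1/p}\le D_0+18N^{1-1/p}(C^*_{p,T})^{1/p}.$$
The third claim follows because $\sum_t\norm{\xb_t-\xb_t^*}^p\le5^pN\sum_{j\ge1}D_j^p$.
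\end{proof}

For Theorem \ref{thm:lower} we need losses whose derivatives at the query point reveal nothing beyond a prescribed gradient.

\begin{lemma}\label{lem:interp}
Let $\kappa\ge2$, $\beta>0$, $\qb,\ub,\gb\in\R^n$ and $\db=\qb-\ub$. Suppose that
\begin{equation}\label{eq:cond}
\ip{\gb}{\db}>3\mu\norm{\db}^2+\frac4L\norm{\gb}^2+\beta\norm{\db}.
\end{equation}
Then there is a $\mu$-strongly convex, $L$-smooth, infinitely differentiable function $f$ with a Lipschitz Hessian and minimizer $\ub$ such that:
\begin{enumerate}
\item $f(\xb)=\ip{\gb}{\xb-\qb}+\frac\mu2\norm{\xb-\qb}^2$ in a neighborhood of $\qb$.
\item $f(\xb)-f(\ub)\ge\beta\norm{\xb-\ub}-2\beta^2/L$ for all $\xb$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L'=L-\mu\ge L/2$ and $\ab=\gb-\mu\db$. Let $P$ be the convex hull of $\ab$ and the ball of radius $\beta$ around the origin, and define
$$\varphi(\zb)=\max_{\pb\in P}\Big\{\ip{\pb}{\zb}-\frac{\norm{\pb}^2}{2L'}\Big\}.$$
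This function is convex with gradient $\Pi_P(L'\zb)$, so it is $L'$-smooth. It equals $L'\norm{\zb}^2/2$ near the origin, and $\varphi(\zb)\ge\beta\norm{\zb}-\beta^2/L$ everywhere.

By the variational characterization of projections, $\nabla\varphi(\zb)=\ab$ whenever
$$\ip{\ab}{\zb}-\norm{\ab}^2/L'\ge\beta\norm{\zb-\ab/L'} .$$
We check that this holds strictly at $\zb=\db$. We have $\norm{\ab}^2/L'\le4\norm{\gb}^2/L+2\mu\norm{\db}^2$, so \eqref{eq:cond} gives $\ip{\ab}{\db}-\norm{\ab}^2/L'>\beta\norm{\db}$. Positivity of the left side also implies $\norm{\db-\ab/L'}\le\norm{\db}$. Thus $\varphi$ is affine with gradient $\ab$ near $\db$.

Let $\tilde\varphi$ be the convolution of $\varphi$ with a smooth, even probability density supported in a sufficiently small ball. It is convex, $L'$-smooth and infinitely differentiable, with bounded third derivative. It is still affine with gradient $\ab$ near $\db$, and it satisfies $\nabla\tilde\varphi(0)=0$ and $\tilde\varphi(0)\le\beta^2/L$. Jensen's inequality gives $\tilde\varphi\ge\varphi$. Take $f(\xb)=\frac\mu2\norm{\xb-\ub}^2+\tilde\varphi(\xb-\ub)$, shifted by a constant so that $f(\qb)=0$.
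\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
For a scale $b>0$ to be chosen later, set
$$k=\min\Big\{\Big\lfloor\frac{n-2}2\Big\rfloor,\Big\lfloor\frac\kappa{10^6}\Big\rfloor\Big\},\quad M=\big\lceil\sqrt{\kappa(k+1)}\big\rceil,\quad h=\Big\lfloor\frac k4\Big\rfloor+1,\quad r=\frac{500b}{\sqrt\kappa},\quad\beta_0=\frac{Lb}{10^4}.$$
Since $10^{-6}\min\{n,\kappa\}\le k+1\le\min\{n,\kappa\}$, we have $\Gamma/1000\le M\le2\Gamma$.

\emph{The minimizers.} We use $2k+2\le n$ coordinates and keep the others at zero.
\begin{itemize}
\item Coordinate $n$ is \emph{hidden} and starts at $0$. Time is divided into episodes of $M$ rounds. In each episode this coordinate moves at constant speed to a fresh uniform \emph{target} in $\{0,b,2b,3b\}$, which it reaches in the last round.
\item Coordinates $2,\ldots,2k+1$ form two \emph{pools} of size $k$, initially with independent uniform values in $\{\pm r\}$. Time is also divided into blocks of $h$ rounds. In each block one pool is active and stays fixed, while the other moves at constant speed to fresh independent uniform values in $\{\pm r\}$. The pools exchange roles after each block.
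\item Coordinate $1$ is a \emph{spare}. It takes values in $\{\pm r\}$ and changes only under rule (c) below.
\end{itemize}
At all times $\norm{\xb_t^*}^2\le9b^2+(2k+1)r^2\le16b^2$.

\emph{The losses.} For any $\qb$, at most one possible target is at distance less than $b/2$ from the last coordinate $q_n$. Hence two possible targets lie on the same side of $q_n$, each at distance at least $b/2$. Fix such a pair $H(\qb)$ as a function of $\qb$. Given $\qb=\qb_t$, the adversary takes $f_t$ from Lemma \ref{lem:interp} with $\ub=\xb_t^*$ and the following $\gb$ and $\beta$. Signs are chosen so that $\ip{\gb}{\db}>0$.
\begin{enumerate}
\item[(a)] If $\norm{\qb}>8b$, use $\gb=L\qb/16$ and $\beta=\beta_0$.
\item[(b)] If $\norm{\qb}\le8b$, round $t$ ends an episode, and the target lies in $H(\qb)$, use $\gb=\pm(Lb/16)\eb_n$ and $\beta=\beta_0$.
\item[(c)] Otherwise, inspect in order the coordinates of the active pool that have not been inspected in this block, until one satisfies $|q_i-x^*_{t,i}|\ge r$. If the pool runs out, take $i=1$ and set the spare so that this inequality holds. Use $\gb=\pm\sqrt{\mu L}\,b\,\eb_i$ and $\beta=\mu b$.
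\end{enumerate}

We verify \eqref{eq:cond} in each case. In case (a), $\norm{\db}\le\frac32\norm{\qb}$ and $\ip{\gb}{\db}\ge L\norm{\qb}^2/32$, while the right side is at most $(7/\kappa+1/64+10^{-4})L\norm{\qb}^2$. In the other two cases $\norm{\db}\le12b$. In case (b), $\ip{\gb}{\db}\ge Lb^2/32$, while the right side is at most $(432/\kappa+1/64+12\cdot10^{-4})Lb^2$. In case (c), $\ip{\gb}{\db}\ge500\mu b^2$, while the right side is at most $(432+4+12)\mu b^2$.

By part 1 of Lemma \ref{lem:interp}, everything the learner sees in round $t$ is determined by $\qb_t$ and $\gb$. Consequently, the transcript does not depend on a pool value before that value is inspected. It also does not depend on a target before the last round of its episode.

\emph{The path-length.} In one round, the hidden coordinate moves by at most $3b/M$. The squared movement of the pools is at most $k(2r/h)^2\le64r^2/(k+1)$.

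For the spare, note that at least one of $\pm r$ is at distance at least $r$ from $q_i$. Each inspection therefore succeeds with conditional probability at least $1/2$. A pool runs out in a block only if all $k$ coordinates are inspected and at most $h-1\le k/4$ of the inspections succeed. By the Azuma--Hoeffding inequality, this has probability at most $e^{-k/8}$. Thus
\begin{equation}\label{eq:step}
\E\norm{\xb_t^*-\xb_{t-1}^*}^2\le\frac{9b^2}{M^2}+\frac{64r^2}{k+1}+4r^2e^{-k/8}=O\Big(\frac{b^2}{M^2}\Big).
\end{equation}
Choose $b=cM\delta$, with $c>0$ an absolute constant small enough that the bound in \eqref{eq:step} is at most $\delta^2$ and $4b\le\Gamma\delta$.

\emph{The regret.} Consider the last round of an episode, and condition on the earlier transcript and on the learner's randomness. With probability at least $1/2$, rule (a) or (b) is used. Given this event, the target is uniform on two or four values at mutual distance at least $b$, and all of these values produce the same answer. So $\norm{\xb_t-\xb_t^*}\ge b/2$ with conditional probability at least $1/2$. In that case part 2 of Lemma \ref{lem:interp} gives $f_t(\xb_t)-f_t(\xb_t^*)\ge\beta_0b/4$. Every round contributes a nonnegative amount, so
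$$\E[\Reg]\ge\Big\lfloor\frac TM\Big\rfloor\frac{\beta_0b}{16}=\Omega(LMT\delta^2)=\Omega(L\Gamma T\delta^2).$$
This proves part 1.

\emph{Deterministic learners.} Simulate the learner and postpone each choice until it is needed. Choose a pool value when it is inspected, so that the inspection succeeds. In the last round of an episode, answer by rule (a) or (b), and then choose a target in $H(\qb_t)$ at distance at least $b/2$ from the last coordinate of $\xb_t$. Fix all remaining values arbitrarily. No earlier answer depends on a postponed choice, so the resulting fixed loss sequence reproduces the simulated transcript.

If $k\ge1$, then $h\le k$, so no pool runs out and the spare never moves. If $k=0$, the spare moves by at most $2r$ per round. In both cases the bound in \eqref{eq:step} holds without the expectation. The last round of every episode has tracking error at least $b/2$ and regret at least $\beta_0b/4$. This proves part 2.
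\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:constrained}}]
Suppose that a vector $\hb_t$ is $(\mu',L')$-admissible at $\xb_t=\Pi_\Xc(\yb_t)$. Let $\zb=\yb_t-\xb_t$, $A=\ip{\hb_t}{\xb_t-\xb_t^*}$ and $\gb_t=\hb_t+L'\zb$. The projection property gives $\ip{\zb}{\xb_t-\xb_t^*}\ge0$. Young's inequality and $\norm{\hb_t}^2\le L'A$ give $\ip{\hb_t}{\zb}\ge-\frac12(A+L'\norm{\zb}^2)$. Hence
$$\ip{\gb_t}{\yb_t-\xb_t^*}\ge A+\ip{\hb_t}{\zb}+L'\norm{\zb}^2\ge\tfrac12\big(A+L'\norm{\zb}^2\big).$$
Both $\norm{\gb_t}^2/L'$ and $\mu'\norm{\yb_t-\xb_t^*}^2$ are at most $2(A+L'\norm{\zb}^2)$. So $\gb_t$ is $(\mu'/4,4L')$-admissible at $\yb_t$, and Theorem \ref{thm:upper} applies to OCT run with these parameters. Its conclusions transfer to $\xb_t$, because
$$\norm{\xb_t-\xb_t^*}\le\norm{\yb_t-\xb_t^*}\qquad\text{and}\qquad A\le2\ip{\gb_t}{\yb_t-\xb_t^*}.$$

For part 2, take $\hb_t=\nabla f_t(\xb_t)$ and $(\mu',L')=(\mu,L)$.

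For part 1, let $\Psi(\xb)=\Pi_\Xc(\xb-\nabla f_t(\xb)/L)$ and $\hb_t=L(\xb_t-\Psi(\xb_t))$. The map $\Psi$ is $(1-1/\kappa)$-Lipschitz and fixes $\xb_t^*$, so
$$\norm{\xb_t-\xb_t^*-\hb_t/L}^2\le(1-1/\kappa)\norm{\xb_t-\xb_t^*}^2 .$$
Expanding the square shows that $\hb_t$ is $(\mu/2,2L)$-admissible.
\end{proof}

\end{document}
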